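# Sharp conditions on the relaxation and resolvent parameters of a hybrid method for maximal monotone operators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Saewan's generalized f-projection scheme for finding a zero of a maximal monotone operator, with relaxation parameters $\alpha_n\in[0,1]$ and resolvent parameters $r_n>0$. A solution is assumed to exist. In a Hilbert space, for monotone $\{r_n\}$, we prove strong convergence whenever $\sum(1-\alpha_n)\min\{r_n,1\}^2=\infty$. This condition is necessary for convergence on all problems if $\inf r_n>0$, and also if the space is infinite-dimensional and $1-\alpha_{n+1}\le K(1-\alpha_n)$ for a constant $K$. If $r_n\to\infty$ without monotonicity, then $\sum(1-\alpha_n)^2=\infty$ suffices in Hilbert spaces, and in infinite dimensions no smaller exponent does. We also give series conditions in Banach spaces with moduli of power type, and show that $\limsup(1-\alpha_n)\min\{r_n,1\}>0$ is the exact condition for convergence in all uniformly convex and uniformly smooth spaces. The results are applied to convex minimization and variational inequalities.**

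## I. INTRODUCTION

Convex programs, variational inequalities and saddle point problems can all be written as monotone inclusions. Given a real Banach space $E$ and a maximal monotone operator $T\subset E\times E^*$, one looks for $u\in E$ with

$$0\in Tu. \tag{1}$$

We write $T^{-1}0$ for the solution set.

The classical method for (1) in a Hilbert space is the proximal point algorithm $x_{n+1}=J_{r_n}x_n$ of Martinet [1] and Rockafellar [2], where $J_r$ is the resolvent of $T$. Brézis and Lions [3] proved that it converges weakly when $T^{-1}0\ne\emptyset$ and $\sum r_n^2=\infty$. Güler [4] showed that strong convergence can fail.

Strong convergence can be recovered by projecting the initial point onto outer approximations of the solution set, an idea of Haugazeau [5]. This was done for (1) by Solodov and Svaiter [6] and by Bauschke and Combettes [7], and in Banach spaces by Kamimura and Takahashi [8]. In 2008, Takahashi, Takeuchi and Kubota [9] introduced the shrinking projection method, which keeps all earlier half-spaces. In 2009, Kimura and Takahashi [10] proved its convergence for relatively nonexpansive mappings in strictly convex reflexive spaces with the Kadec–Klee property and a Fréchet differentiable norm. They required only $\liminf\alpha_n<1$ of the relaxation parameters. Ibaraki [11] discusses later inexact versions. The Haugazeau-type proximal theorem in the survey of Combettes [12, Theorem 5.3] keeps both the relaxation step and the resolvent parameter away from zero.

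In another direction, Wu and Huang [13] and Li, Huang and O'Regan [14] extended Alber's generalized projection [15] to the generalized f-projection $\Pi^f$. In 2021, Saewan [16] used it in the scheme

$$\begin{cases} y_n=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JJ_{r_n}x_n\big),\\ C_{n+1}=\{z\in C_n: G(z,Jy_n)\le G(z,Jx_n)\},\\ x_{n+1}=\Pi^f_{C_{n+1}}x_1,\end{cases} \tag{2}$$

where $x_1\in C_1=C$ and the notation is that of Section II. The main theorem of [16] assumes that $E$ is uniformly convex and uniformly smooth, $D(T)\subset C$ and $T^{-1}0\neq\emptyset$. It gives $x_n\to\Pi^f_{T^{-1}0}x_1$ provided that

$$\liminf_{n\to\infty}(1-\alpha_n)>0\quad\text{and}\quad r_n\to\infty. \tag{3}$$

We ask how far (3) can be weakened without changing the scheme. In a Hilbert space, the familiar summation of squared steps, as in [7], shows that $\sum(1-\alpha_n)^2\min\{r_n,1\}^2=\infty$ is enough. Our main result, Theorem 1, is that for monotone $\{r_n\}$ the first factor need not be squared. It is enough that

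$$\sum_{n=1}^\infty(1-\alpha_n)\min\{r_n,1\}^2=\infty. \tag{4}$$

Thus, when $r_n$ increases to infinity, the first condition in (3) becomes $\sum(1-\alpha_n)=\infty$. Conditions of this kind are known for weak convergence of the Mann iteration [17]. Their usual proof rests on Fejér monotonicity, which is not available for (2). We use instead the constraints that are active at each projection.

Theorem 2 shows that (4) is necessary if $\inf r_n>0$, and also in infinite dimensions under a mild regularity assumption on $\{\alpha_n\}$. Theorem 3 treats Banach spaces and arbitrary $\{r_n\}$, and contains the theorem of [16]. Theorems 4 and 5 show that Theorem 1 fails in general uniformly convex and uniformly smooth spaces, and that it fails for non-monotone $r_n\to\infty$. They identify the exact condition in the first case and the optimal exponent in the second.

## II. PRELIMINARIES

Throughout, $E\ne\{0\}$ is a real uniformly convex and uniformly smooth Banach space. The normalized duality mapping $J:E\to E^*$ is the derivative of $\frac12\|\cdot\|^2$. It is a bijection, $J^{-1}$ is the duality mapping of $E^*$, and both are norm-to-norm continuous [18]. In a Hilbert space, $J=I$. Put

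$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$

Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$, $\phi(x,y)>0$ for $x\neq y$, and

$$\phi(z,y)=\phi(z,x)+\phi(x,y)+2\langle z-x,Jx-Jy\rangle. \tag{5}$$

For $\rho>0$ and a lower semicontinuous convex function $f:E\to\mathbf R$, let

$$G(z,Jx)=\phi(z,x)+2\rho f(z).$$

This function is strictly convex in $z$. A maximal monotone operator $T$ has a closed graph and a closed convex zero set. Its resolvent $J_r=(J+rT)^{-1}J$ is single-valued and defined on all of $E$.

*Lemma 1:* (Kamimura and Takahashi [8]). If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $\|x_n-y_n\|\to0$.

*Lemma 2:* (Li et al. [14]). Let $B\subset E$ be nonempty, closed and convex, and let $x\in E$. Then $G(\cdot,Jx)$ has a unique minimizer $\hat x=\Pi^f_Bx$ on $B$, and
$$\phi(z,\hat x)+G(\hat x,Jx)\le G(z,Jx)\qquad(z\in B).$$

*Lemma 3:* (Kohsaka and Takahashi [19]). If $T$ is maximal monotone, $u\in T^{-1}0$, $x\in E$ and $r>0$, then
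$$\phi(u,J_rx)+\phi(J_rx,x)\le\phi(u,x).$$

We call $E$ *$p$-uniformly convex*, where $p\ge2$, if its modulus of convexity satisfies $\delta(\varepsilon)\ge c_0\varepsilon^p$ for some $c_0>0$. The next estimate is standard (compare [15]).

*Lemma 4:* If $E$ is $p$-uniformly convex, then on each bounded set $\phi(x,y)\ge c\|x-y\|^p$ for some $c>0$. If $E^*$ is $q$-uniformly convex, then on each bounded set $\phi(x,y)\ge c\|Jx-Jy\|^q$ for some $c>0$.

Proof. Write $x=\xi u$ and $y=\zeta v$ with unit vectors $u,v$ and $\xi,\zeta\in[0,R]$. Put $m=\min\{\xi,\zeta\}$. Since $1+\langle u,Jv\rangle\le\|u+v\|\le2-2\delta(\|u-v\|)$, we have
$$\phi(x,y)=(\xi-\zeta)^2+2\xi\zeta(1-\langle u,Jv\rangle)\ge R^{2-p}\big(|\xi-\zeta|^p+4c_0m^p\|u-v\|^p\big).$$
The first claim follows from $\|x-y\|\le|\xi-\zeta|+m\|u-v\|$. For the second, apply the first in $E^*$ to the pair $(Jy,Jx)$. ∎

We call the data of (2) *admissible* if $T$ is maximal monotone, $C$ is closed and convex, $x_1\in C$, $f$ and $\rho$ are as above, and
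$$Z=C\cap T^{-1}0\ne\emptyset.$$
We do not require $D(T)\subset C$. When it holds, $Z=T^{-1}0$. We always take $\alpha_n\in[0,1]$ and $r_n>0$, and write

$$\lambda_n=1-\alpha_n,\qquad \hat r_n=\min\{r_n,1\},\qquad v_n=J_{r_n}x_n,\qquad g_n=Jx_n-Jv_n,$$
$$\Phi=G(\cdot,Jx_1),\qquad s_n=\Phi(x_n),\qquad z^*=\Pi^f_Zx_1,\qquad \Gamma=\Phi(z^*)-s_2,$$
$$\Xi(n,m)=\langle x_n-x_m,g_n\rangle,\qquad \tau(k,l)=\frac{r_l-r_k}{r_l+r_k}=\tanh\Big(\frac12\log\frac{r_l}{r_k}\Big).$$

The point $x_1$ need not minimize $\Phi$ on $C_1$, so most estimates start at $n=2$. Since $Jx_n-Jy_n=\lambda_ng_n$, identity (5) gives

$$C_{n+1}=\{z\in C_n:\ 2\lambda_n\langle x_n-z,g_n\rangle\ge\phi(x_n,y_n)\}. \tag{6}$$

In a Hilbert space, $\phi(x_n,y_n)=\lambda_n^2\|g_n\|^2$. Moreover $g_n/r_n\in Tv_n$. Multiplying the monotonicity inequality for $v_k,v_l$ by $2r_kr_l/(r_k+r_l)$, we get

$$\langle v_l-v_k,\ g_l-g_k-\tau(k,l)(g_k+g_l)\rangle\ge0. \tag{7}$$

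*Lemma 5:* For admissible data, (2) is well defined and the following hold.

(i) For $2\le n\le m$ we have $\phi(x_m,x_n)\le s_m-s_n\le\Gamma$ and $\phi(v_n,x_n)\le\Gamma$. The sequences $\{x_n\},\{v_n\},\{y_n\}$ are bounded, and $\{x_n\}$ converges strongly to some $\bar x\in C$.

(ii) If $\bar x\ne z^*$, there is $c>0$ with $\|g_n\|\ge c\,\hat r_n$ for all large $n$.

(iii) Let $n\ge2$. If $\lambda_ng_n=0$, then $C_{n+1}=C_n$ and $x_{n+1}=x_n$. Otherwise $C_{n+1}=\{z\in C_n:\langle z-x_{n+1},g_n\rangle\le0\}$. In both cases $2\lambda_n\Xi(n,n+1)=\phi(x_n,y_n)$.

Proof. By (6), each $C_n$ is closed and convex. For $u\in Z$, convexity of the squared dual norm and Lemma 3 give
$$\phi(u,y_n)\le\alpha_n\phi(u,x_n)+\lambda_n\phi(u,v_n)\le\phi(u,x_n).$$
Hence $Z\subset C_n$ for all $n$, and (2) is well defined.

(i) Lemma 2 gives $\phi(x_m,x_n)\le s_m-s_n$ and $\phi(z^*,x_n)\le\Phi(z^*)-s_n$. So $\{s_n\}_{n\ge2}$ is nondecreasing and bounded by $\Phi(z^*)$. With Lemma 3, this yields the stated bounds and the boundedness of the three sequences. By Lemma 1, $\{x_n\}$ is a Cauchy sequence.

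(ii) Suppose that $g_n/\hat r_n\to0$ along a subsequence. Along it, $v_n=J^{-1}(Jx_n-g_n)\to\bar x$ and $g_n/r_n\to0$, so $\bar x\in Z$. Since $\Phi(\bar x)\le\lim s_n\le\Phi(z^*)$, we get $\bar x=z^*$.

(iii) If $\lambda_ng_n=0$, then $y_n=x_n$ and the claims are clear. Otherwise $\phi(x_n,y_n)>0$, so $x_n\notin C_{n+1}$ and $s_n<s_{n+1}$. If the inequality in (6) were strict at $x_{n+1}$, a small move from $x_{n+1}$ towards $x_n$ would stay in $C_{n+1}$ and lower $\Phi$. So equality holds at $x_{n+1}$, which gives both claims. ∎

The next lemma is our main tool. A *chain* is a finite sequence of integers $n_0<\dots<n_L$ with $L\ge0$, and its *links* are the pairs $(n_j,n_{j+1})$. Step 2 of the proof is the classical weak type estimate for the one-sided Hardy–Littlewood maximal function, followed by Kolmogorov's integration argument.

*Lemma 6:* Let the data be admissible. Let $a,\eta>0$ and $p>1$ satisfy $\theta:=1/p+\eta\le1$, and put $\kappa=\eta/\theta$. Suppose that $\|x_l-x_k\|\le a(s_l-s_k)^{1/p}$ for $2\le k\le l$. Suppose also that the numbers $0\le\sigma_2\le\dots\le\sigma_N$ satisfy

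$$\|g_l\|\le\sigma_l^\eta,\qquad\|g_l-g_k\|\le(\sigma_l-\sigma_k)^\eta\qquad(2\le k\le l\le N). \tag{8}$$

Then every chain in $\{2,\dots,N+1\}$ satisfies

$$\sum_j\max\{\Xi(n_j,n_{j+1}),0\}^{1/\theta}\le\frac{(2a)^{1/\theta}}{1-\kappa}\,(2\sigma_N)^\kappa\,\Gamma^{1-\kappa}. \tag{9}$$

Proof. Since $g_1$ does not occur in the statement, we put $g_1=0$ and $\sigma_1=0$ within this proof. Then (8) also holds for $k=1$.

*Step 1.* Consider one link $(n,m)$ and let $w=s_m-s_n$. If $w=0$, then $x_m=x_n$ and the link can be ignored. For $w>0$ we show that

$$\Xi(n,m)\le2aM^\eta w^\theta,\qquad\text{where}\quad M=\max_{1\le k<n}\frac{\sigma_n-\sigma_k}{\max\{w,\ s_n-s_{k+1}\}}. \tag{10}$$

If $s_n-s_2<w$, then $\|g_n\|\le(Mw)^\eta$ and (10) follows. So assume that $s_n-s_2\ge w$.

Call an index $i<n$ *active* if $i=1$, or if $\lambda_ig_i\ne0$ and $\langle x_n-x_{i+1},g_i\rangle=0$. Let $k$ be the largest active index with $s_n-s_{k+1}\ge w$. Put
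$$w'=s_n-s_{k+1},\qquad z=\frac{w'x_m+wx_{k+1}}{w+w'}.$$
Then $z\in C_{k+1}\subset C_2$, and strict convexity gives
$$\Phi(z)<\frac{w's_m+ws_{k+1}}{w+w'}=s_n.$$

Some active $i$ satisfies $\langle z-x_n,g_i\rangle>0$. Indeed, otherwise Lemma 5(iii) would give $x_n+\varepsilon(z-x_n)\in C_n$ for small $\varepsilon>0$, although $x_n$ minimizes $\Phi$ on $C_n$. For active $i\le k$ we have $\langle z-x_n,g_i\rangle=\langle z-x_{i+1},g_i\rangle\le0$. So our index satisfies $i>k$, and $s_n-s_{i+1}<w$ by the choice of $k$.

We now use $\langle z-x_n,g_i\rangle>0$, the equality $\langle x_{k+1}-x_n,g_k\rangle=0$, and the inequalities $w'\ge w$ and $\theta\le1$. They give
$$\langle x_n-x_m,g_i\rangle<\frac w{w'}\langle x_{k+1}-x_n,\ g_i-g_k\rangle\le\frac w{w'}\,a(w')^{1/p}(Mw')^\eta\le aM^\eta w^\theta.$$
Since $s_n-s_{i+1}<w$, we also have $\langle x_n-x_m,g_n-g_i\rangle\le aw^{1/p}(Mw)^\eta$. Adding the two estimates proves (10).

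*Step 2.* Let $w_j,M_j$ be the quantities belonging to the $j$-th link, and fix $u>0$. If $M_j>u$, there is $k_j<n_j$ with
$$s_{n_{j+1}}-s_{k_j+1}\le2(\sigma_{n_j}-\sigma_{k_j})/u.$$
Among the links with $M_j>u$, select the last one, say $j$. Remove it together with all earlier links $j'$ such that $n_{j'}>k_j$. The numbers $w_{j'}$ of the removed links sum to at most $s_{n_{j+1}}-s_{k_j+1}$. Repeat this with the remaining links.

The selected intervals $[k_j,n_j]$ have disjoint interiors, so $\sum_{M_j>u}w_j\le2\sigma_N/u$. Also $\sum_jw_j\le\Gamma$. Therefore
$$\sum_jw_jM_j^\kappa\le\int_0^\infty\kappa u^{\kappa-1}\min\{\Gamma,2\sigma_N/u\}\,du=\frac{(2\sigma_N)^\kappa\Gamma^{1-\kappa}}{1-\kappa}.$$
Together with (10), this gives (9). ∎

## III. MAIN RESULTS

*Theorem 1:* Let $E$ be a Hilbert space and let the data be admissible. Let $\{\alpha_n\}\subset[0,1]$ be arbitrary, and let $\{r_n\}\subset(0,\infty)$ be nondecreasing or nonincreasing. Then the sequence generated by (2) satisfies

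$$\sum_{n=2}^\infty(1-\alpha_n)\|x_n-J_{r_n}x_n\|^2\le776\,\Gamma. \tag{11}$$

If (4) holds, then $\{x_n\}$ converges strongly to $\Pi^f_Zx_1$.

Proof. The last assertion follows from (11) and Lemma 5(ii).

To bound a given partial sum in (11), we may replace all later $\lambda_n$ by $1$. Steps $n\ge2$ with $\lambda_n=0$ change nothing and may be deleted. So we assume that $\lambda_n>0$ for all $n\ge2$. Then (6) and Lemma 5 give, for $2\le k<l$,
$$\Xi(k,l)\ge0,\qquad2\,\Xi(k,k+1)=\lambda_k\|g_k\|^2,\qquad\|x_l-x_k\|^2\le s_l-s_k,\qquad\|g_k\|^2\le\Gamma.$$

Taking maxima over all chains in $\{2,\dots,n\}$, define
$$W_n=\max\sum_j\Xi(n_j,n_{j+1}),\qquad\sigma_n=\max\Big(\|g_{n_0}\|^2+\sum_j\|g_{n_{j+1}}-g_{n_j}\|^2\Big).$$
A chain in $\{2,\dots,k\}$ can be extended to end at $k$ and then at $l$. Hence $\Xi(k,l)\le W_l-W_k$, and (8) holds with $\eta=1/2$. Fix $N\ge2$. Lemma 6, with $a=1$ and $p=2$, gives

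$$W_N^2\le32\,\Gamma\sigma_N. \tag{12}$$

Next we bound $\sigma_N$ in terms of $W_N$. Let $2\le k<l\le N$ and $\tau=\tau(k,l)$. Substituting $v_n=x_n-g_n$ in (7), we obtain
$$\|g_l-g_k\|^2\le(1-\tau)\langle x_l-x_k,g_l-g_k\rangle+\tau\big(\|g_l\|^2-\|g_k\|^2+2\,\Xi(k,l)\big).$$
Since $|\tau|<1$, the first term on the right is at most $2\|x_l-x_k\|^2+\frac12\|g_l-g_k\|^2$. Put $c_n=\|g_n\|^2+2W_n$ if $\{r_n\}$ is nondecreasing, and $c_n=-\|g_n\|^2$ otherwise. In both cases,

$$\|g_l-g_k\|^2\le4(s_l-s_k)+2|\tau(k,l)|(c_l-c_k). \tag{13}$$

Let $b_n=c_n+6s_n$. Then $c_l-c_k\le b_l-b_k$, and $b_2,\dots,b_N$ lie in an interval of length $7\Gamma+2W_N$. If $|\log(r_l/r_k)|\ge\log2$, then $|\tau(k,l)|\ge1/3$, and (13) forces $b_l\ge b_k$.

Fix a chain in $\{2,\dots,N\}$ and a real number $y$. We claim that the links $(k,l)$ with $b_k<y<b_l$ satisfy $\sum|\tau(k,l)|\le3$. This is clear if there is at most one such link. Otherwise let $(k,l)$ be the first and $(k',l')$ the last. Then $l\le k'$ and $b_{k'}<y<b_l$, so $|\log(r_{k'}/r_l)|<\log2$. Because $\{r_n\}$ is monotone and $|\tanh t|\le|t|$, the links between these two contribute at most $\frac12\log2$. The first and the last contribute at most $1$ each, which proves the claim.

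Integration over $y$ now gives, for the whole chain,
$$\sum|\tau(k,l)|\max\{b_l-b_k,0\}\le3(7\Gamma+2W_N).$$
Summing (13) over the links and maximizing over chains, we obtain
$$\sigma_N\le\Gamma+4\Gamma+6(7\Gamma+2W_N)=47\Gamma+12W_N.$$
By (12), $W_N^2\le1504\,\Gamma^2+384\,\Gamma W_N$, and hence $W_N\le388\,\Gamma$. Since $\sum_{n=2}^{N-1}\lambda_n\|g_n\|^2\le2W_N$, inequality (11) follows. ∎

*Theorem 2:* Let $E$ be a Hilbert space, let $\{r_n\}$ be monotone, and suppose that (4) fails. Assume one of the following:

(i) $\inf r_n>0$;

(ii) $E$ is infinite-dimensional, and there is $K\ge1$ with $\lambda_{n+1}\le K\lambda_n$ for all $n$.

Then there are admissible data, with $C=E$ and $T$ a subdifferential, for which the limit of (2) is not a zero of $T$.

Proof. Suppose first that $\sum\lambda_n<\infty$. Take $f=0$, $x_1\neq0$, and let $T$ be the subdifferential of the indicator function of $\{0\}$. Then $v_n=0$, and induction with (6) gives $x_{n+1}=(1-\lambda_n/2)x_n$. The limit is not $0$. This covers case (i).

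It remains to treat (ii) when $\sum\lambda_n=\infty$. Then every $\lambda_n$ is positive, $r_n$ decreases to $0$, and $\sum\lambda_nr_n^2<\infty$. Let $e_0,e_1,\dots$ be orthonormal and put
$$t_n=\lambda_nr_n,\quad\varepsilon_n=4\sqrt{\lambda_n}\,r_n,\quad h_1=128Kr_1,\quad h_{n+1}=h_n+\frac{\varepsilon_n^2}{h_n},\quad\beta_n=\frac{\varepsilon_{n+1}}{h_{n+1}}.$$
The sequence $\{h_n\}$ increases to a finite limit $\bar h$. From $\varepsilon_n^2=16r_nt_n$ and $t_{n+1}\le Kt_n$ we get
$$h_{n+2}-h_n\le t_n/4,\qquad\beta_n^2\le\lambda_n/16.$$
By the intermediate value theorem there is $\gamma_n\in[0,\sqrt{\lambda_n}/4]$ with

$$\gamma_n\varepsilon_n+h_{n+2}-h_n=\tfrac12t_n(1+\gamma_n^2+\beta_n^2). \tag{14}$$

It satisfies $t_n/4\le\gamma_n\varepsilon_n\le t_n$. Define
$$x_n=h_ne_0+\varepsilon_ne_n,\qquad a_n=-e_0+\gamma_ne_n-\beta_ne_{n+1},\qquad v_n=x_n-r_na_n,$$
and the Lipschitz convex functions
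$$F(z)=\max\Big\{\sup_{k\ge1}\langle z,a_k\rangle,\ -\bar h-r_1\Big\},\qquad\psi(z)=\sup_{k\ge1}\big(-\langle z,e_k\rangle\big)\ge0.$$
Take $T=\partial F$ and $\rho f(z)=\langle z,x_1\rangle+\bar h\psi(z)$. The function $F$ attains its minimum at $(\bar h+r_1)e_0$, but not at $\lim x_n=\bar he_0$. So it suffices to check that (2) generates $\{x_n\}$.

The number $\langle v_n,a_k\rangle+h_n+r_n$ equals

- $\gamma_n\varepsilon_n-r_n(\gamma_n^2+\beta_n^2)\ge t_n/8$ for $k=n$;
- $r_n\gamma_{n+1}\varepsilon_{n+1}/h_{n+1}\le t_n/128$ for $k=n+1$;
- $-\beta_{n-1}(\varepsilon_n-r_n\gamma_n)\le0$ for $k=n-1\ge1$;
- $0$ for all other $k$.

Thus $F(v_n)=\langle v_n,a_n\rangle$. It follows that $a_n\in\partial F(v_n)$ and $v_n=J_{r_n}x_n$.

The left side of (14) is $\langle x_n-x_{n+1},a_n\rangle$. By (6), the half-space added at step $n$ is therefore
$$H_n=\{z:\langle z,a_n\rangle\le\langle x_{n+1},a_n\rangle\}=\{z:\langle z,a_n\rangle\le-h_{n+2}\}.$$
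It contains every $x_m$ with $m>n$, since $\langle x_m,a_n\rangle=-h_m$ for $m\ge n+2$.

Finally, $\Phi(z)=\|z\|^2+2\bar h\psi(z)+\|x_1\|^2$, and both $0$ and $-e_n$ belong to $\partial\psi(x_{n+1})$. As $h_{n+1}\gamma_n\le\bar h$, we get
$$-h_{n+1}a_n=x_{n+1}-h_{n+1}\gamma_ne_n\in\tfrac12\partial\Phi(x_{n+1}).$$
So $x_{n+1}$ minimizes $\Phi$ on $H_n$, and hence on $C_{n+1}=H_1\cap\dots\cap H_n$. ∎

Every monotone sequence $\{\alpha_n\}\subset[0,1)$ satisfies the growth condition in (ii). Theorems 1 and 2 therefore give the following criteria.

*Corollary 1:* Let $E$ be a Hilbert space and let $\{r_n\}$ be nondecreasing. Then (2) converges strongly to $\Pi^f_Zx_1$ for all admissible data if and only if $\sum(1-\alpha_n)=\infty$.

*Corollary 2:* Let $E$ be an infinite-dimensional Hilbert space, and let $\{\alpha_n\}\subset[0,1)$ and $\{r_n\}$ be monotone. Then (2) converges strongly to $\Pi^f_Zx_1$ for all admissible data if and only if (4) holds. For $1-\alpha_n=n^{-a}$ and $r_n=n^{-b}$, with $a\ge0$ and $b\in\mathbf R$, this means $a+2\max\{b,0\}\le1$.

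We now turn to Banach spaces and arbitrary $\{r_n\}$. Put $V_N=\sum_{n<N}|\tau(n,n+1)|$.

*Theorem 3:* Let $E$ be uniformly convex and uniformly smooth, and let the data be admissible. Then (2) converges strongly to $\Pi^f_Zx_1$ under each of the following conditions.

(a) $\limsup\lambda_n\hat r_n>0$.

(b) $E^*$ is $q$-uniformly convex and $\sum(\lambda_n\hat r_n)^q=\infty$.

(c) $E$ is $p$-uniformly convex, $E^*$ is $q$-uniformly convex, and
$$\sup_N\ (1+V_N)^{-\eta/\theta}\sum_{n=1}^N\big(\lambda_n^{q-1}\hat r_n^{\,q}\big)^{1/\theta}=\infty,\qquad\text{where}\quad\eta=\frac p{(p-1)q^2},\quad\theta=\frac1p+\eta.$$

Proof. Suppose that $\bar x\ne z^*$. By Lemma 5(ii), $\|g_n\|\ge c\,\hat r_n$ for large $n$. We show that this contradicts each of the conditions. The letter $K$ denotes constants independent of the indices.

For $n\ge2$ we have $\phi(x_{n+1},y_n)\le\phi(x_{n+1},x_n)\le s_{n+1}-s_n$. By Lemma 1, $y_n\to\bar x$. So $\lambda_ng_n=Jx_n-Jy_n\to0$, which contradicts (a). If $E^*$ is $q$-uniformly convex, the same inequalities and Lemma 4 give $\|\lambda_ng_n\|^q\le K(s_{n+1}-s_n)$, which contradicts (b).

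For (c), note that $\eta\le1/q$ and $\theta\le1$. Let $2\le k<l$ and put
$$\zeta=s_l-s_k+V_l-V_k,\qquad P=\langle v_l-v_k,Jv_l-Jv_k\rangle=\tfrac12\big(\phi(v_k,v_l)+\phi(v_l,v_k)\big).$$
Since $\tanh$ is increasing and subadditive on $[0,\infty)$, we have $|\tau(k,l)|\le\min\{1,V_l-V_k\}\le\zeta^{1/q}$. By (7) and Lemma 4,
$$P\le\|v_l-v_k\|\big(\|Jx_l-Jx_k\|+K|\tau(k,l)|\big)\le KP^{1/p}\zeta^{1/q}.$$
Hence $\|Jv_l-Jv_k\|\le KP^{1/q}\le K\zeta^\eta$. Also $\|Jx_l-Jx_k\|\le K(s_l-s_k)^{1/q}\le K\zeta^\eta$, because $s_l-s_k\le\Gamma$.

So (8) holds with $\sigma_n=K(1+s_n-s_2+V_n)$ for a sufficiently large $K$. The other hypothesis of Lemma 6 follows from Lemmas 4 and 5(i). By Lemmas 4 and 5(iii), $\lambda_n^{q-1}\|g_n\|^q\le K\,\Xi(n,n+1)$. Applying (9) to the chain $2,3,\dots,N+1$, we obtain
$$\sum_{n=2}^N\big(\lambda_n^{q-1}\|g_n\|^q\big)^{1/\theta}\le K(1+V_N)^{\eta/\theta}.$$
This contradicts (c). ∎

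*Remark 1:* Condition (3) implies (a), so Theorem 3 contains the main theorem of [16]. Part (a) is a subsequence condition of the kind used in [10], and (b) adapts the summation argument of [7]. The new part is (c). For example, in $L^3$ we have $p=3$ and $q=2$. With $r_n=n$ and $1-\alpha_n=n^{-a}$, condition (b) requires $a\le1/2$, while (c) allows $a\le17/24$.

The next theorem shows that (a) is the exact replacement for (3) when the conclusion is required in every uniformly convex and uniformly smooth space.

*Theorem 4:* Suppose that $\lambda_n\hat r_n\to0$. Then there are a two-dimensional uniformly convex and uniformly smooth space $E$ and admissible data, with $C=E$ and $f=0$, for which the limit of (2) is not a zero of $T$.

Proof. Choose $\varepsilon\in(0,1]$ such that $\lambda_n\min\{\varepsilon r_n,2\}\le1/2$ for all $n$. These numbers tend to $0$. So there is a strictly decreasing sequence $b_n\to0$ with $b_1=1$ and $b_n\ge\lambda_n\min\{\varepsilon r_n,2\}$. Put
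$$c_1=\tfrac12,\qquad c_{n+1}=\frac{c_n(b_n-b_{n+1})}{4b_n}.$$
Let $w$ be the odd, continuous, strictly increasing function that satisfies $w(b_n)=c_n$, is affine on each $[b_{n+1},b_n]$, and equals $1-2^{-s}$ for $s\ge1$. Let $\mu$ be the probability measure with distribution function $(1+w)/2$. Define a norm on $\mathbf R^2$ by
$$\|(a,s)\|_*=\int|s-ta|\,d\mu(t).$$
It is smooth because $\mu$ has no atoms, and strictly convex because $\mu$ has full support. Let $E$ be the space whose dual is this plane. Being finite-dimensional, smooth and strictly convex, $E$ is uniformly smooth and uniformly convex.

Put $\nu(s)=\|(1,s)\|_*$ and $\Psi=\nu^2/2$. Then $\nu'=w$ and $\nu(0)\ge1/2$, so $\nu(0)\le\nu\le2\nu(0)$ on $[0,1]$. The function $\Psi'=\nu w$ is strictly increasing and vanishes at $0$. With $X(s)=J^{-1}(1,s)$ and $\ell=(0,1)\in E^*$, we have $\langle X(s),\ell\rangle=\Psi'(s)$. Take
$$x_1=X(1),\qquad T=\partial F,\qquad F(z)=\varepsilon\max\{\langle z,\ell\rangle,\Psi'(-1)\}.$$

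We prove by induction that $x_n=X(\xi_n)$ with $b_n\le\xi_n\le1$, and that $C_n$ is either $E$ or $\{z:\langle z,\ell\rangle\le\Psi'(\xi_n)\}$. This holds for $n=1$. If it holds for $n$, then $v_n=X(\xi_n-\min\{\varepsilon r_n,\xi_n+1\})$. Hence $y_n=X(\xi_n-d)$ with $0\le d\le b_n$. If $d=0$, nothing changes. If $d>0$, the new constraint is
$$\langle z,\ell\rangle\le\frac{\Psi(\xi_n)-\Psi(\xi_n-d)}d=\Psi'(\xi_{n+1})$$
for some $\xi_{n+1}\in(\xi_n-d,\xi_n)$. The point $X(\xi_{n+1})$ lies on the boundary of this half-space, and $Jx_1-JX(\xi_{n+1})$ is a positive multiple of $\ell$. So $x_{n+1}=X(\xi_{n+1})$. By convexity of $\Psi$,
$$\Psi'(\xi_{n+1})\ge\frac{\Psi(b_n)-\Psi(0)}{b_n}\ge\frac{\nu(0)c_n(b_n-b_{n+1})}{2b_n}=2\nu(0)c_{n+1}\ge\Psi'(b_{n+1}).$$
This completes the induction.

Thus $\langle x_n,\ell\rangle>0$ for all $n$, whereas every zero $z$ of $T$ satisfies $\langle z,\ell\rangle\le\Psi'(-1)<0$. ∎

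In a Hilbert space with $r_n\to\infty$, Theorem 3(b) gives convergence when $\sum\lambda_n^2=\infty$. For nondecreasing $\{r_n\}$, Theorem 1 lowers the exponent from $2$ to $1$. Without monotonicity it cannot be lowered at all.

*Theorem 5:* Let $E$ be an infinite-dimensional Hilbert space. There are sequences $\{\alpha_n\}\subset[0,1)$ and $r_n\to\infty$, and admissible data with $C=E$ and $f=0$, such that $\sum(1-\alpha_n)^s=\infty$ for every $s<2$, but the limit of (2) is not a zero of $T$.

Proof. We first construct the half-spaces and the iterates, and then an operator that produces them. Let $e_0,e_1,\dots$ be orthonormal. All $O$-constants below are absolute, and $b_0$ is a sufficiently large integer.

*Step 1.* For $b\ge b_0$ and $\omega\in\{-1,1\}^b$, put $t_b=b^{-3}2^{-b}$ and
$$P(\omega)=\sum_{i=1}^b2^{-(b+i)/2}\omega_ie_i,\qquad Q(\omega)=b^{-3}\sum_{i=1}^b2^{-(b-i)/2}\omega_ie_i.$$
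The norms of these vectors depend only on $b$, with $\|P\|^2\le2^{-b}$ and $\|Q\|^2\le2b^{-6}$. Moreover,

$$\langle P(\omega)-P(\omega'),Q(\omega)\rangle\ge2t_b\qquad(\omega\ne\omega'). \tag{15}$$

Both $\|P(\omega)-P(\omega')\|^2$ and $\|Q(\omega)-Q(\omega')\|^2$ are weighted Hamming distances, so they are metrics on the cube. In a lexicographic cycle through the cube, coordinate $i$ changes $2^i$ times. This cycle has length $4b2^{-b}$ in the first metric. In the *reversed order*, which is the lexicographic order with the coordinates read from $b$ down to $1$, coordinate $i$ changes at most $2^{b-i+1}$ times. This path has length at most $8b^{-5}$ in the second metric.

Let *block $b$* consist of $\lfloor2^bb^{-8}\rfloor$ successive lexicographic runs through $\{-1,1\}^b$. Concatenating the blocks $b_0,b_0+1,\dots$ gives a sequence $\omega^1,\omega^2,\dots$. Write $P_j=P(\omega^j)$ and $Q_j=Q(\omega^j)$.

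Define $h_j\uparrow1$ by its increments. Within a block, let $h_{j+1}-h_j=\|P_{j+1}-P_j\|^2$. If $j$ ends block $b$, let $h_{j+1}-h_j=b^{-7}$. The increments of block $b$ total at most $5b^{-7}$, so $h_j=1-O(b^{-6})>1/2$ on that block. Put $z_j=h_je_0-P_j$. For $j$ in block $b$ and $k>j$, we claim that

$$\langle z_k-z_j,z_j\rangle>0,\qquad\langle z_k-z_j,e_0+Q_j\rangle>t_b. \tag{16}$$

If $k$ lies in a later block, then $h_k-h_j\ge b^{-7}$, while the terms containing $P_j$ or $P_k$ are $O(2^{-b/2})$. So (16) holds.

If $k$ lies in the same block, the first product equals $h_j(h_k-h_j)-\frac12\|P_k-P_j\|^2$. This is positive because $\|P_k-P_j\|^2\le h_k-h_j$. The second product equals $h_k-h_j+\langle P_j-P_k,Q_j\rangle$. It exceeds $t_b$ by (15) if $\omega^k\ne\omega^j$, and because $h_k-h_j\ge4b2^{-b}$ if $\omega^k=\omega^j$. This proves (16).

*Step 2.* For $j$ in block $b$, we say that the steps $2j-1$ and $2j$ belong to block $b$. Put $u_{2j-1}=z_j$, $u_{2j}=e_0+Q_j$ and
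$$H_{2j-1}=\{z:\langle z-z_j,u_{2j-1}\rangle\ge0\},\qquad H_{2j}=\{z:\langle z-z_j,u_{2j}\rangle\ge t_b\}.$$
Let $x_1=0$, and let $x_{n+1}$ be the point of least norm in $H_1\cap\dots\cap H_n$.

The point $z_j$ has least norm in $H_{2j-1}$. By (16), it is interior to all earlier half-spaces. Hence $x_{2j}=z_j$ and $\|x_{2j-1}\|<\|z_j\|$. In particular, $x_n\notin H_n$ for every $n$.

The point $e_0=\lim z_j$ lies in every $H_n$, so $\|x_n-e_0\|^2\le1-\|x_n\|^2$. Since $\|x_n\|$ is nondecreasing and $\|x_{2j}\|\ge h_j$, every step $n\ge2$ of block $b$ satisfies

$$x_n=e_0+O(b^{-3}),\qquad u_n=e_0+O(b^{-3}). \tag{17}$$

*Step 3.* We reorder the steps by an order $\prec$ made of consecutive finite groups. Step $1$ forms the first group. It is followed by the remaining odd steps of block $b_0$, the even steps of block $b_0$, the odd steps of block $b_0+1$, and so on. An odd group keeps its natural order. In an even group, the steps $2j$ are sorted by the reversed order of $\omega^j$, with ties broken arbitrarily.

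Put $v_n=x_n+d_nu_n$, with $d_n$ chosen as follows. Let $d_1=2$, and let $d_n=2-1/b$ on the odd group of block $b$. For $n=2j$ in block $b$, let
$$d_n=2-\frac1{b+1/2}+c_n+\frac{1-h_j}{\|u_n\|^2}.$$
Here the numbers $c_n\in[0,b^{-3}]$ are chosen so that $c_m-c_n>2\|u_m-u_n\|^2$ whenever $n\prec m$ in the group. This is possible by the length bound $8b^{-5}$ of Step 1. All $d_n$ lie in $[1,3]$. We claim that
$$\delta_n:=\inf_{m\succ n}\langle v_m-v_n,u_n\rangle>0\quad\text{for every }n.$$

For $n=1$ the products equal $1+O(1/b_0)$. Let $n\ge2$ belong to block $b$. If $m$ is in a later group, (17) shows that the product is at least $\frac12(b+1)^{-2}-O(b^{-3})>0$. It remains to prove positivity for the finitely many $m\succ n$ in the group of $n$.

In an odd group, $\langle x_m-x_n,u_n\rangle>0$ because $x_m\in H_n$ and $x_n\notin H_n$. Also $d_m=d_n$, and $\langle u_m-u_n,u_n\rangle>0$ by (16). So the product is positive.

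In an even group, write $n=2j$ and $m=2k$. By (15), $\langle x_m-x_n,u_n\rangle\ge h_k-h_j$. Since $\|u_m\|=\|u_n\|\ge1$,
$$\begin{aligned}\langle v_m-v_n,u_n\rangle&\ge h_k-h_j+(d_m-d_n)\|u_n\|^2-\tfrac12d_m\|u_m-u_n\|^2\\&\ge(c_m-c_n)\|u_n\|^2-\tfrac32\|u_m-u_n\|^2>0.\end{aligned}$$
This proves the claim.

*Step 4.* Let $L=\sup_{m,n}|\langle v_m-v_n,d_mu_m\rangle|<\infty$. Put $r_1=1$, and put $r_m=\max\{2,L/\delta_n\}\,r_n$ when $m$ is the successor of $n$ in the order $\prec$. Each bounded interval contains $r_n$ for only finitely many $n$, so $r_n\to\infty$. With $a_n=-d_nu_n/r_n$ we have, for $n\prec m$,
$$\langle v_m-v_n,a_m-a_n\rangle\ge\delta_n/r_n-L/r_m\ge0.$$
Also $\langle v_n-4e_0,a_n\rangle>0$, by (17) and $v_1=2z_1$. So the pairs $(v_n,a_n)$ together with $(4e_0,0)$ form a monotone set. Let $T$ be a maximal monotone extension of it. Then $T^{-1}0\ne\emptyset$ and $J_{r_n}x_n=v_n$. Put
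$$\lambda_n=\frac{2\operatorname{dist}(x_n,H_n)}{d_n\|u_n\|}.$$
Then $\lambda_1=1$, and $0<\lambda_n\le1$ for $n\geq2$ by (17), since $e_0\in H_n$. By (6), the half-space added at step $n$ is $H_n$. Thus (2) generates $\{x_n\}$.

The limit $e_0$ is not a zero of $T$, because $\langle v_1-e_0,a_1\rangle=-2(2\|z_1\|^2-h_1)<0$. Finally, block $b$ has $2^b\lfloor2^bb^{-8}\rfloor$ even steps, each with $\lambda_n\ge t_b/3$. Hence $\sum\lambda_n^s=\infty$ for every $s<2$. ∎

## IV. APPLICATIONS

In this section $C$ is closed and convex, $x_1\in C$, and $f,\rho$ are as in Section II. We assume the following condition on the parameters.

**(P)** Either $E$ is a Hilbert space, $\{r_n\}$ is monotone and (4) holds, or one of the conditions (a)–(c) of Theorem 3 holds.

### A. Convex minimization problem

*Theorem 6:* Let $F:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with $S=C\cap\operatorname{argmin}F\ne\emptyset$. Generate $\{x_n\}$ by (2), with $J_{r_n}x_n$ replaced by
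$$v_n=\operatorname*{argmin}_{u\in E}\Big\{F(u)+\frac1{2r_n}\phi(u,x_n)\Big\}.$$
Under (P), $\{x_n\}$ converges strongly to $\Pi^f_Sx_1$.

Proof. The operator $T=\partial F$ is maximal monotone [20], and its zeros are the minimizers of $F$. The optimality condition for $v_n$ is $Jx_n\in Jv_n+r_n\partial F(v_n)$. So $v_n=J_{r_n}x_n$, and Theorem 1 or Theorem 3 applies. ∎

*Remark 2:* The operators in Theorem 2 are subdifferentials. Hence the criteria of Corollaries 1 and 2 remain exact for convex minimization, with $f$ ranging over all admissible functions. For the proximal point algorithm, by contrast, $\sum r_n=\infty$ already gives weak convergence in this case [3].

### B. Variational inequality problem

For $A:C\to E^*$, let $VI(A,C)$ be the set of $x\in C$ with $\langle y-x,Ax\rangle\ge0$ for all $y\in C$.

*Theorem 7:* Let $A:C\to E^*$ be monotone and hemicontinuous, with $VI(A,C)\ne\emptyset$. Generate $\{x_n\}$ by (2), with $J_{r_n}x_n$ replaced by the point $v_n\in C$ that satisfies
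$$\langle y-v_n,\ r_nAv_n+Jv_n-Jx_n\rangle\ge0\qquad(y\in C).$$
Under (P), $\{x_n\}$ converges strongly to $\Pi^f_{VI(A,C)}x_1$.

Proof. Let $N_C$ be the normal cone operator of $C$. By Rockafellar [21], the operator $T=A+N_C$ with domain $C$ is maximal monotone, and $T^{-1}0=VI(A,C)$. The inequality defining $v_n$ says that $Jx_n\in Jv_n+r_nTv_n$. So $v_n=J_{r_n}x_n$, and Theorem 1 or Theorem 3 applies. ∎

## V. CONCLUSION

The parameters needed by scheme (2) depend both on the space and on the order of the resolvent parameters. Over all uniformly convex and uniformly smooth spaces, the exact condition is $\limsup(1-\alpha_n)\min\{r_n,1\}>0$. In an infinite-dimensional Hilbert space with arbitrary $r_n\to\infty$, the condition $\sum(1-\alpha_n)^2=\infty$ suffices and its exponent is optimal. In a Hilbert space with monotone $\{r_n\}$, condition (4) suffices, and it is necessary in the two cases of Theorem 2.

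We do not claim that the exponents in Theorem 3(c) are optimal. When $r_n\to0$, we have not settled the necessity of (4) in finite dimensions or for irregular $\{\alpha_n\}$.
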